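# Succinct Representations of Infimal Observable Superlanguages

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a language marked by an $n$-state DFA, Masopust showed that the infimal prefix-closed and observable superlanguage has worst-case state complexity $\Theta(2^n)$. We determine how much is gained by representing it differently. Over arbitrary alphabets and masks, its worst-case star height is $(1+o(1))\,2^n\log_2 n/\sqrt{2\pi n}$. For every fixed alphabet with at least three events, the worst case over all masks is $\Theta(2^n\log n/\sqrt n)$ for star height and $2^{\Theta(2^n\log n/\sqrt n)}$ for the size of a regular expression. In the same setting, two-way nondeterministic automata need $\Theta(2^n)$ states and one-way alternating automata need $\Theta(2^n/\sqrt n)$ states. A natural projection with two observable events and one unobservable event attains these four orders. In contrast, two-way alternating automata need only $O(n)$ states.

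## I. Introduction

A supervisor with partial observation can enforce a specification only if the specification is observable. If it is not, the least enforceable behavior containing it is described by an infimal prefix-closed and observable superlanguage. Rudie and Wonham [14] and Kumar and Shayman [8] gave formulae for this language. The latter also reduced its computation to the case of the plant language $\Sigma^*$, which is the case considered here.

Masopust [9] proved that, for a specification with $n$ states, a deterministic finite automaton (DFA) for the superlanguage needs at most $2^n+1$ states, and at least $\frac34 2^n-1$ in the worst case. He then examined whether nondeterministic automata (NFAs) avoid the blow-up. He showed that one step of the computation, taking the supremal prefix-closed sublanguage, is superpolynomial on general NFAs. This leaves open whether the superlanguage itself is small in a more succinct formalism.

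*Our contribution.* We answer this question for regular expressions, two-way NFAs (2NFAs) and one-way alternating automata (AFAs). Let
$$W_n=\binom{n}{\lfloor n/2\rfloor}\sim 2^n\sqrt{2/(\pi n)}.$$
We prove the following bounds for large $n$. The upper bounds hold for all alphabets $\Sigma$ and all masks. The last column uses the same projection as the lower bound of [9].

| Measure | Upper bound | Lower bound, growing alphabet | Lower bound, three events |
|---|---|---|---|
| Star height | $(\frac12+o(1))W_n\log n$ | $(\frac12-o(1))W_n\log n$ | $\Omega(W_n\log n)$ |
| Expression size | $\lvert\Sigma\rvert\, n^{(1+o(1))W_n}$ | $n^{\Omega(W_n)}$ | $n^{\Omega(W_n)}$ |
| 2NFA states | $2^n-1$ | $2^{n-1}$ | $2^{n-5}$ |
| AFA states | $O(W_n)$ | $W_n$ | $W_{n-4}$ |

Thus, in the worst case, nondeterminism and two-way motion together save only a constant factor, and alternation saves a factor $\Theta(\sqrt n)$. For expressions, state elimination on the DFA of [9] gives the exponent $O(2^n)$. This exponent can be reduced by a factor $\Theta(\sqrt n/\log n)$, and no further.

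The reduction is possible because a single state of the specification suffices to justify an event. The number of states that must be remembered therefore drops by at most one per event, and the subsets of any one cardinality separate a suitable NFA. This accounts for the factor $W_n$. A binary search over about $\sqrt n$ cardinalities accounts for the factor $\frac12\log n$.

Doubly exponential lower bounds on expression size are known for complementation [4], [5]. We use the star-height method of Gruber and Holzer [5] and a lifting argument of McNaughton [10]. The bound for 2NFAs uses chains of nested idempotents, as does the recent lower bound for complementing 2NFAs [12].

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. The prefix closure of $K$ is $\overline K$, and $K/x=\{w\mid wx\in K\}$. The supremal prefix-closed sublanguage of $H$ is $\overline{\sup}(H)$. DFAs may be incomplete. NFAs may have several initial states and $\varepsilon$-transitions.

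A *mask* is a map $P\colon\Sigma\to\Delta\cup\{\varepsilon\}$, extended to a morphism. Events mapped to $\varepsilon$ are *unobservable*. A *projection* is a mask that fixes all other events. A prefix-closed language $M$ is *observable* (wrt $\Sigma^*$ and $P$) if $sx\in M$, $s'\in M$ and $P(s)=P(s')$ imply $s'x\in M$, for every event $x$. We denote by $\operatorname{infO}(K,P)$ the least prefix-closed and observable language containing $K$. Throughout, $K\ne\emptyset$.

Regular expressions use union, concatenation and star. The *size* of an expression is its number of occurrences of events. The *star height* $h(L)$ is the least nesting depth of stars in an expression for $L$.

A *component* of a digraph is a strongly connected component. The *cycle rank* $\operatorname{rk}$ is defined as follows.

- An acyclic digraph has rank $0$.
- A strongly connected digraph $\Gamma$ with an edge has rank $1+\min_v\operatorname{rk}(\Gamma-v)$.
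- Any other digraph has the maximum rank of its components.

Rank is monotone under subgraphs, and deleting a vertex lowers it by at most one.

A 2NFA reads its input between two endmarkers. It starts on the left one and accepts by reaching the right one in a marked state. An AFA is one-way, has one initial state, and its transitions are positive Boolean formulae over states.

## III. Known and Preliminary Results

Let $K$ be marked by a DFA with at most $n$ states. Then $\overline K$ is generated by a DFA $(Q,\Sigma,\delta,q_0)$ with $|Q|=n$, where isolated states are added if necessary. A state $q$ *enables* $x$ if $\delta(q,x)$ is defined.

Let $\operatorname{ur}(X)$ be the set of states reachable from $X$ by possibly empty strings of unobservable events. Put $I=\operatorname{ur}(\{q_0\})$ and
$$f_x(X)=\begin{cases}\operatorname{ur}(X)&\text{if }P(x)=\varepsilon,\\ \operatorname{ur}(\{\delta(q,y)\mid q\in X,\ P(y)=P(x)\})&\text{otherwise.}\end{cases}$$
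Define $X\cdot x=f_x(X)$ if some state of $X$ enables $x$, and leave $X\cdot x$ undefined otherwise. Extend this action to strings. On nonempty subsets, with initial state $I$, it is the usual *observer* together with its enabling rule. We have
$$f_x(X)=\bigcup_{q\in X}f_x(\{q\}).\tag{1}$$
In particular, the action is monotone: if $X\subseteq Z$ and $X\cdot w$ is defined, then $Z\cdot w$ is defined and contains $X\cdot w$.

**Lemma 1.** $\operatorname{infO}(K,P)=\{w\mid I\cdot w\text{ is defined}\}$.

*Proof.* By [9, Theorem 2],
$$\operatorname{infO}(K,P)=\overline{\sup}\Big(\{\varepsilon\}\cup\bigcup_{x\in\Sigma}\big(P^{-1}P(\overline K/x)\big)x\Big).$$
Applying the maps $f_x$ along $w$ to $I$ gives the states reached by the strings $s\in\overline K$ with $P(s)=P(w)$. One of these states enables $x$ if and only if $w\in P^{-1}P(\overline K/x)$. The claim follows by induction on the length of $w$. ∎

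**Fact 2** (Eggan [3]; Gruber and Holzer [5]). The star height of $L$ is the least cycle rank of an NFA for $L$. If $L$ has an expression of size $s$, then $h(L)\le3\log(s+1)$.

We use two families of witnesses. In both, state $1$ is initial, all states are marked, and there is a distinguished set $D$ of *data states*.

**The DFA $\mathcal A_n$.** Let $Q=D=[n]$. The events are as follows.

- Each permutation $\pi$ of $D$ is an event acting as $\pi$.
- The event $\mathrm{clear}_i$ is a self-loop at every state except $i$, where it is undefined.
- For $i\ne j$, the event $\mathrm{copy}_{ij}$ is a self-loop at every state. The event $\mathrm{copy}'_{ij}$ has the single transition $i\to j$.
- For $Y\subseteq D$, the event $t_Y$ is a self-loop at every state outside $Y$ and is undefined on $Y$. We put $\mathrm{test}_i=t_{D\setminus\{i\}}$.

The mask erases the events $t_Y$, identifies $\mathrm{copy}_{ij}$ with $\mathrm{copy}'_{ij}$, and distinguishes everything else. For nonempty $X\subseteq D$, we get
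$$\begin{aligned}
X\cdot\mathrm{test}_i&=X\text{ if }i\in X,\text{ and is undefined otherwise};\\
X\cdot\mathrm{clear}_i&=X\setminus\{i\}\text{ if }X\ne\{i\},\text{ and is undefined otherwise};\\
X\cdot\mathrm{copy}_{ij}&=X\cup\{j\}\text{ if }i\in X,\text{ and is }X\text{ otherwise}.
\end{aligned}\tag{2}$$

**The DFA $\mathcal B(\alpha,\beta)$.** Let $D=[m]$ with $m\ge4$. Let $\alpha,\beta$ be permutations of $D$ such that $\beta$ fixes $1$ and $2$, and $\langle\alpha,\beta\rangle$ contains the alternating group $\operatorname{Alt}(m)$. Permutations are composed from right to left. The DFA has the $m+3$ states $D\cup\{z_1,z_2,z_3\}$ and exactly the following transitions.

- Under $a$: $i\to\alpha(i)$ for $i\in D$, and $z_1\to\alpha(1)$, $z_3\to\alpha(1)$.
- Under $b$: $i\to\beta(i)$ for $2\le i\le m$, and $1\to z_1\to z_2\to z_3$.
- Under $c$: $1\to1$ and $z_3\to2$.

The mask is the projection $P_0\colon\{a,b,c\}^*\to\{a,b\}^*$. For nonempty $X\subseteq D$, put $X^+=X\cup\{2\}$ if $1\in X$, and $X^+=X$ otherwise. Then
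$$X\cdot a=\alpha X,\quad X\cdot ba=\alpha\beta X,\quad X\cdot b^2a=\alpha\beta^2(X\setminus\{1\}),\quad X\cdot b^3a=\alpha\beta^3X^+,\tag{3}$$
except that $\{1\}\cdot b^2a$ is undefined. Moreover, $X\cdot c=X$ if $1\in X$, and $X\cdot c$ is undefined otherwise.

**Lemma 3.** Put $k=n$ for $\mathcal A_n$ and $k=m-1$ for $\mathcal B(\alpha,\beta)$. In both observers, there are strings $u_X,v_X$ for $\emptyset\ne X\subseteq D$, and nonempty strings $t_Y$ for $Y\subseteq[k]$, such that:

1. $I\cdot u_X=X$.
2. For $Z\subseteq D$, the set $Z\cdot v_X$ is defined if and only if $Z\supseteq X$.
3. For $\emptyset\ne X\subseteq[k]$, the set $X\cdot t_Y$ is undefined if $X\subseteq Y$, and equals $X$ otherwise.

*Proof.* In $\mathcal B(\alpha,\beta)$, products of the strings $a$ and $ba$ induce every element of the finite group $\langle\alpha,\beta\rangle$. We may therefore cancel the permutations in (3). The group is 2-transitive, so conjugation gives strings that satisfy (2) for all $i\neq j$.

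In both observers, $I=\{1\}$. The string $u_X$ copies $1$ to every element of $X\setminus\{1\}$, and then clears $1$ if $1\notin X$. Let $v_X=\prod_{i\in X}\mathrm{test}_i$. In $\mathcal A_n$, the string $t_Y$ is already an event. In $\mathcal B(\alpha,\beta)$, take
$$t_Y=\Big(\prod_{i\in[k]\setminus Y}\mathrm{copy}_{im}\Big)\,\mathrm{test}_m\,\mathrm{clear}_m.\qquad∎$$

## IV. Regular Expression Complexity

We refer to the subsets of one cardinality as a *level*.

**Theorem 4 (Upper bound).** Let $K\subseteq\Sigma^*$ be marked by a DFA with at most $n$ states, and let $P$ be a mask. Then $L=\operatorname{infO}(K,P)$ has star height at most $(\frac12+o(1))W_n\log n$, and it has an expression of size at most $|\Sigma|\,n^{(1+o(1))W_n}$. The $o(1)$ terms depend only on $n$.

*Proof.* Let $\mathcal N$ be the NFA whose states are the nonempty subsets of $Q$. All states are marked, and the subsets of $I$ are initial. There is an $x$-transition from $X$ to $Y$ if
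$$X\cdot x\text{ is defined},\qquad Y\subseteq X\cdot x,\qquad |Y|\ge|X|-1.$$
By monotonicity, $\mathcal N$ marks only strings of $L$.

Conversely, let $x_1\cdots x_t\in L$ and $Z_i=I\cdot x_1\cdots x_i$. Put $X_t=Z_t$. Given $X_i\subseteq Z_i$, use (1) to select in $Z_{i-1}$ one predecessor of each element of $X_i$. Select also one state of $Z_{i-1}$ that enables $x_i$. The selected states form a nonempty set $X_{i-1}$ with $|X_{i-1}|\le|X_i|+1$. Then $X_0,\dots,X_t$ is an accepting path, so $\mathcal N$ marks $L$.

Delete the sets $X$ with $\big||X|-n/2\big|>\sqrt{n\ln n}$. By Hoeffding's inequality, there are at most $2^{n+1}/n^2$ of them. There remain $l\le2\sqrt{n\ln n}+1$ consecutive levels. Once the middle one is deleted, no transition leads from the upper part to the lower part. We treat the two parts recursively. The recursion has depth $d=\lceil\log(l+1)\rceil\le(\frac12+o(1))\log n$, and hence
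$$h(L)\le\operatorname{rk}(\mathcal N)\le2^{n+1}/n^2+dW_n.$$

For the size, let $R^V_{pq}$ be a smallest expression for the nonempty paths from $p$ to $q$ whose inner states lie in $V$. Let $\mu(V)$ be its maximum size over all states $p,q$ of $\mathcal N$. Then $\mu(\emptyset)\le|\Sigma|$, and state elimination gives $\mu(V\cup\{v\})\le4\mu(V)$. If $V_1,V_2$ are disjoint and no transition leads from $V_2$ to $V_1$, then $R^{V_1\cup V_2}_{pq}$ is equivalent to
$$R^{V_1}_{pq}+\sum_{r\in V_2}R^{V_1}_{pr}R^{V_2}_{rq}.$$
Thus $\mu(V_1\cup V_2)\le2^{n+2}\max\{\mu(V_1),\mu(V_2)\}$. Following the same recursion and summing over the endpoints, we obtain an expression for $L$ of size at most
$$4^n\,|\Sigma|\,4^{2^{n+1}/n^2}\big(2^{n+2}4^{W_n}\big)^d\le|\Sigma|\,n^{(1+o(1))W_n}.\qquad∎$$

A lower bound has to cover all NFAs for $L$, of any size. We first show that such an NFA must track the observer along certain walks.

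Fix a witness and its language $L=\operatorname{infO}(K,P)$. For nonempty $X,Y\subseteq D$ and a nonempty string $w$, call the edge $X\xrightarrow{w}Y$ *tight* if $X\cdot w=Y$ and, for every $Z\subseteq D$ such that $Z\cdot w$ is defined,
$$Z\cdot w\subseteq D\qquad\text{and}\qquad Z\cdot w\supseteq Y\ \Rightarrow\ Z\supseteq X.$$
Let $\mathcal N$ be any NFA for $L$ in which every state lies on an accepting path. Since $L$ is prefix-closed, we can define for each state $p$ the set
$$\lambda(p)=\bigcap\{I\cdot u\mid u\text{ leads from an initial state of }\mathcal N\text{ to }p\}.$$

**Lemma 5.** Let $X_0\xrightarrow{w_1}\cdots\xrightarrow{w_t}X_t$ be a walk of tight edges. Then $\mathcal N$ has a path $\pi_1\cdots\pi_t$, where $\pi_i$ is labeled by $w_i$ and does not end with an $\varepsilon$-transition, with the following property. If a state $p$ on $\pi_i$ splits $w_i$ as $w'w''$, then:

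1. $\lambda(p)\subseteq X_{i-1}\cdot w'$.
2. For every $u$ leading to $p$, the set $I\cdot uw''$ is defined. If it is a subset of $D$, then it contains $X_i$.

*Proof.* Take the corresponding part of an accepting path for $u_{X_0}w_1\cdots w_tv_{X_t}$. The first claim holds because $u_{X_0}w_1\cdots w_{i-1}w'$ leads to $p$. For the second, the string $uw''w_{i+1}\cdots w_tv_{X_t}$ is also accepted. Apply Lemma 3(2), and then apply tightness backwards along the walk. ∎

The next lemma adapts McNaughton's argument [10]. Let $\Gamma$ and $N$ be digraphs, and let $\Lambda$ assign to each vertex of $N$ a set of at most $\kappa$ vertices of $\Gamma$. A *lift* of a walk with edges $e_1,\dots,e_t$ is a concatenation $\pi_1\cdots\pi_t$ of nonempty walks in $N$ such that $\Lambda(p)$ contains an endpoint of $e_i$ for every vertex $p$ on $\pi_i$.

**Lemma 6.** If every nonempty walk of $\Gamma$ has a lift, then $\operatorname{rk}(\Gamma)\le\kappa\operatorname{rk}(N)$.

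*Proof.* We use induction on the number $|N|$ of vertices. We may assume that $\Gamma$ is strongly connected and has an edge.

Some component $C$ of $N$ contains lifts of all walks. Otherwise, choose for each component a walk with no lift in it, and let $\omega$ be a closed walk containing all the chosen walks. A lift of $\omega^{|N|+1}$ changes component fewer than $|N|$ times. It therefore lifts one copy of $\omega$ inside a single component, a contradiction.

Since $C$ has an edge, some $p\in C$ satisfies $\operatorname{rk}(C-p)=\operatorname{rk}(C)-1$. Every lift of a walk of $\Gamma-\Lambda(p)$ avoids $p$. By induction,
$$\operatorname{rk}(\Gamma)\le\kappa+\kappa\operatorname{rk}(C-p)\le\kappa\operatorname{rk}(N).\qquad∎$$

We next show that the binary search in Theorem 4 cannot be avoided. The proof is a robber strategy in the cycle-rank game of [5].

**Lemma 7.** Let $\Omega_1,\dots,\Omega_l$ be disjoint vertex sets of a digraph $\Gamma$, and let $T\ge1$ be an integer. Suppose that a nonempty set $C_r(S)\subseteq\Omega_r\setminus S$ is given for every vertex set $S$ and every $r$ with $|S\cap\Omega_r|<T$, such that:

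1. $C_r(S')\subseteq C_r(S)$ whenever $S\subseteq S'$ and both sets are defined.
2. If $|S\cap(\Omega_r\cup\Omega_{r+1})|<T$, then $C_r(S)\cup C_{r+1}(S)$ lies in one component of $\Gamma-S$.

Then $\operatorname{rk}(\Gamma)\ge T(\log l-2)$.

*Proof.* We maintain a set $S$ and an interval $J$ such that $|S\cap(\Omega_r\cup\Omega_{r+1})|<T$ whenever $r,r+1\in J$. Initially, $S=\emptyset$ and $J=[l]$.

While $|J|\ge2$, the sets $C_r(S)$ with $r\in J$ lie in one component $C$ of $\Gamma-S$, which has at least two vertices. Add to $S$ a vertex $v\in C$ with $\operatorname{rk}(C-v)=\operatorname{rk}(C)-1$. If this violates the invariant, then $v\in\Omega_r$ for some $r\in J$. In that case, *discard* the indices in $J\cap\{r-1,r,r+1\}$, and replace $J$ by the longer remaining interval. This restores the invariant.

By the first condition, the next component is a subgraph of $C-v$. The rank thus drops at every step, and the process ends with $|S|\le\operatorname{rk}(\Gamma)$.

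Each discard at most halves $|J|+3$, and at the end $|J|+3\le4$. So there are at least $\log l-2$ discards. The sets $\Omega_r$ involved in one discard contain at least $T$ vertices of $S$ in total, and different discards involve different sets. Hence $|S|\ge T(\log l-2)$. ∎

**Theorem 8 (Lower bound for masks).** Let $K$ be the language of $\mathcal A_n$, and let $P$ be its mask. Then $\operatorname{infO}(K,P)$ has star height at least $(\frac12-o(1))W_n\log n$.

*Proof.* Let $\Gamma$ be the digraph on the nonempty subsets of $D$ with the following edges:

- $X\to\pi X$, labeled by the permutation $\pi$;
- $X\to X\cup\{j\}$, labeled by $\mathrm{copy}_{ij}$, for $i\in X$ and $j\notin X$;
- $X\to X\setminus\{i\}$, labeled by $\mathrm{test}_i\,\mathrm{clear}_i$, for $i\in X$ and $|X|\ge2$.

They are tight by (2). Let $\mathcal N$ be an NFA of least rank for the language, with useless states removed. Apply Lemma 5, recalling that $D=Q$. A state at the beginning of an edge $X\to Y$ has $\lambda(p)=X$, and a state at its end has $\lambda(p)=Y$. A state between $\mathrm{test}_i$ and $\mathrm{clear}_i$ satisfies $X\setminus\{i\}\subseteq\lambda(p)\subseteq X$. Thus $\lambda(p)$ is always an endpoint of the edge. Lemma 6 with $\Lambda(p)=\{\lambda(p)\}$ gives $\operatorname{rk}(\mathcal N)\ge\operatorname{rk}(\Gamma)$.

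Take $l=\lfloor\sqrt n/\log n\rfloor$ consecutive levels $\Omega_r$, starting at cardinality $\lceil n/2\rceil$. The smallest of them has size $T=(1-o(1))W_n$. Each level induces a complete digraph, and we put $C_r(S)=\Omega_r\setminus S$.

The inclusion graph between adjacent levels is biregular, so it has a matching of size at least $T$. Matched sets are joined in both directions in $\Gamma$, and some matched pair survives the deletion of fewer than $T$ vertices. Lemma 7 gives
$$\operatorname{rk}(\Gamma)\ge T(\log l-2)=(\tfrac12-o(1))W_n\log n.\qquad∎$$

With three events, the levels cannot be complete digraphs. We make them expanders instead.

**Fact 9** (Kassabov [7, Theorem 2]). There are constants $d$ and $\epsilon>0$ such that every group $H=\operatorname{Alt}(N)$, $N\ge5$, has generators $g_1,\dots,g_d$ satisfying
$$\sum_i|g_iA\setminus A|\ge\epsilon\min\{|A|,|H\setminus A|\}\qquad\text{for all }A\subseteq H.$$

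Expanding pairs of generators for every degree $N\geq5$ have recently been obtained [15]. We need fewer degrees, but one generator must have fixed points. We derive such a pair from Fact 9 by the commutator device of Neumann and Neumann [11].

**Lemma 10.** There are constants $\ell$ and $0<\eta\le1$ with the following property. For every $m=\ell s$ with $s\ge3$, there are permutations $\alpha,\beta$ of $[m]$ such that $\beta$ fixes $1$ and $2$, $\langle\alpha,\beta\rangle\supseteq\operatorname{Alt}(m)$, and every subset $A$ of every level $\Omega$ satisfies
$$|\alpha A\setminus A|+|\alpha\beta A\setminus A|\ge\eta\min\{|A|,|\Omega\setminus A|\}.\tag{4}$$

*Proof.* Let $\ell=4^{2d+1}$. Split $[m]$ into consecutive blocks $B_0,\dots,B_{\ell-1}$ of size $s$, and let $\alpha$ be the cyclic shift by $s$. Put $H_j=\operatorname{Alt}(B_j\cup B_{j+1})=\alpha^jH_0\alpha^{-j}$.

Take the generators $g_i$ of $H_0$ from Fact 9. Every element of an alternating group of degree at least five is a commutator [13], so $g_i=[h_{2i-1},h_{2i}]$ with all $h_j\in H_0$. Define
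$$\beta=\prod_{j=1}^{2d}\alpha^{4^j}h_j\alpha^{-4^j},\qquad\beta_i=\alpha^{-4^i}\beta\alpha^{4^i}.$$
Then $\beta$ fixes $B_0$ pointwise. The permutation $\beta_i$ acts as $h_i$ on $B_0\cup B_1$. Its other factors act on the sets $B_t\cup B_{t+1}$ with $t\equiv4^j-4^i \pmod \ell$ and $j\ne i$. Over all pairs $i\ne j$, these differences are distinct nonzero multiples of four modulo $\ell$. Different $\beta_i$ thus have disjoint supports outside $B_0\cup B_1$. It follows that $g_i=[\beta_{2i-1},\beta_{2i}]$, which is a word of bounded length in $\alpha^{\pm1},\beta^{\pm1}$.

Every element of $\operatorname{Alt}(m)$ is a product of at most $\ell^2$ elements of the groups $H_j$. To see this, place a token on each point and regard the permutation as assigning destinations. For $j=0,\dots,\ell-2$, use $H_j$ to move into $B_{j+1}$ all tokens of $B_j\cup B_{j+1}$ destined for the last block. In the last step, put them at their exact destinations. A transposition inside $B_j$ corrects the parity of each step. Repeat on the remaining blocks until two are left. The residual permutation is even, so it lies in $H_0$. In particular, $\langle\alpha,\beta\rangle\supseteq\operatorname{Alt}(m)$.

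Let $\partial$ be the left-hand side of (4), and put $\partial_g=|gA\setminus A|$. Since $\partial_{gh}\le\partial_g+\partial_h$ and $\partial_{g^{-1}}=\partial_g$, we have $\partial_{g_i}=O(\partial)$. Let $\mathcal O$ be an orbit of $H_0$ on $\Omega$, and let $h\in H_0$. Pulling $A\cap\mathcal O$ back to $H_0$ and applying Fact 9 gives
$$\sum_i|g_i(A\cap\mathcal O)\setminus A|\ge\epsilon\min\{|A\cap\mathcal O|,|\mathcal O\setminus A|\}\ge\epsilon\,|h(A\cap\mathcal O)\setminus A|.$$
Summing over the orbits yields $\partial_h=O(\partial)$. The same bound then holds for the elements of every $H_j$, and hence for all $g\in\operatorname{Alt}(m)$, with absolute constants. This group is transitive on $\Omega$, so the average of $\partial_g$ over it is $|A||\Omega\setminus A|/|\Omega|\ge\frac12\min\{|A|,|\Omega\setminus A|\}$. This proves (4). ∎

**Theorem 11 (Lower bound for three events).** For every sufficiently large $n$, there is a language $K\subseteq\{a,b,c\}^*$, marked by a DFA with at most $n$ states, such that $\operatorname{infO}(K,P_0)$ has star height $\Omega(W_n\log n)$.

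*Proof.* Let $m$ be the largest multiple of $\ell$ not exceeding $n-3$. Take $\mathcal B(\alpha,\beta)$ with the permutations of Lemma 10. Let $\Gamma$ be the digraph on the nonempty subsets of $D$ with the edges $X\to X\cdot w$ for the following labels:

- $w=a$ and $w=ba$, for every $X$;
- $w=b^3a$, if $1\in X$ and $2\notin X$;
- $w=cb^2a$, if $1\in X$ and $|X|\ge2$.

These edges are tight by (3). For the last kind, the event $c$ forces $1\in Z$, and the inclusion of the images forces $X\setminus\{1\}\subseteq Z$.

Let $\mathcal N$ be an NFA of least rank for the language, with useless states removed. Put $E=\{3,\dots,m\}$ and
$$\Lambda(p)=\{X\in\Gamma\mid\beta^i(X\cap E)=\lambda(p)\cap E\text{ for some }0\le i\le3\}.$$
Then $|\Lambda(p)|\le16$. Given a walk in $\Gamma$, append one more edge to it and apply Lemma 5.

Suppose that $p$ splits the label of an edge $X\to Y$ as $w'w''$ with $w''\ne\varepsilon$. Let $i$ and $j$ be the numbers of occurrences of $b$ in $w'$ and $w''$. Lemma 5(1) gives $\lambda(p)\cap E\subseteq\beta^i(X\cap E)$.

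Now let $u$ lead to $p$. Since $w''$ ends with $a$, the set $I\cdot uw''$ is a subset of $D$. By Lemma 5(2), it contains $Y$, and $Y\supseteq\alpha\beta^{i+j}(X\cap E)$. For $e\in E$, the state $\alpha\beta^j(e)$ belongs to $I\cdot uw''$ only if $e\in I\cdot u$. Indeed, for every $e\in E$, the only $a$-predecessor of $\alpha(e)$ and the only $b$-predecessor of $\beta(e)$ is $e$, and no $c$-transition enters $E$. Hence $I\cdot u\supseteq\beta^i(X\cap E)$. As $u$ was arbitrary, $X\in\Lambda(p)$.

If $w''=\varepsilon$, then $p$ begins the next edge, and the same argument gives $Y\in\Lambda(p)$. So the original walk has a lift, and $\operatorname{rk}(\mathcal N)\ge\operatorname{rk}(\Gamma)/16$ by Lemma 6.

It remains to apply Lemma 7. Take $l=\lfloor\sqrt m/\log m\rfloor$ consecutive levels $\Omega_r$, indexed by cardinality and starting at $r=\lceil m/2\rceil$. Each has size $(1-o(1))W_m\ge W_m/2$. Let $T=\lfloor\eta W_m/800\rfloor$.

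Suppose that $|S\cap\Omega_r|<T$. List the components of the subgraph induced by $\Omega_r\setminus S$ so that no edge leads to a later component. If $A$ is the union of an initial segment of this list, then $\alpha A\setminus A$ and $\alpha\beta A\setminus A$ lie in $S$. By (4),
$$\min\{|A|,|\Omega_r\setminus A|\}\le2T/\eta\le|\Omega_r|/200.$$
These unions grow from $\emptyset$ to $\Omega_r\setminus S$. Some component therefore has at least $0.99|\Omega_r|$ vertices. Call it $C_r(S)$. Any two such sets intersect, which gives the first condition of Lemma 7.

The edges labeled $b^3a$ from $\Omega_r$ to $\Omega_{r+1}$ form a matching of size $\binom{m-2}{r-1}=(\frac14+o(1))W_m$. The edges labeled $cb^2a$ in the opposite direction form a matching of size $\binom{m-1}{r}=(\frac12+o(1))W_m$. At most $0.02W_m$ vertices of the two levels lie outside $C_r(S)\cup C_{r+1}(S)$. The two sets are thus joined in both directions, which gives the second condition.

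Therefore $\operatorname{rk}(\mathcal N)\ge T(\log l-2)/16=\Omega(W_m\log m)$. Since $m=n-O(1)$, the theorem follows. ∎

Fact 2 and Theorems 4, 8 and 11 give the following corollary.

**Corollary 12.** Consider $\operatorname{infO}(K,P)$, where $K$ ranges over languages of state complexity at most $n$ and $P$ ranges over masks.

1. Over arbitrary alphabets, the worst-case star height is $(1+o(1))\,2^n\log n/\sqrt{2\pi n}$.
2. Over every fixed alphabet with at least three events, the worst-case star height is $\Theta(2^n\log n/\sqrt n)$, and the worst-case size of a smallest expression is $2^{\Theta(2^n\log n/\sqrt n)}$. ∎

## V. Two-Way and Alternating State Complexity

By Lemmas 1 and 3, the language $L$ of either witness satisfies
$$u_Xt_{Y_1}\cdots t_{Y_r}\in L\iff X\not\subseteq Y_i\text{ for all }i,\tag{5}$$
where $X,Y_1,\dots,Y_r\subseteq[k]$ and $X\ne\emptyset$. With $n$ states, $\mathcal A_n$ gives $k=n$. For $n\ge7$, the DFA $\mathcal B(\alpha,\beta)$ with $m=n-3$, $\alpha=(1\,2\,\cdots\,m)$ and $\beta=(3\,4)$ gives $k=n-4$.

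Up to a constant factor, the next lemma can also be deduced from the chain bound for nested idempotents in [12]. We give a short proof using Boolean rank.

**Lemma 13.** If $L$ satisfies (5), then every 2NFA for $L$ has at least $2^{k-1}$ states.

*Proof.* Consider a 2NFA for $L$ with $s$ states. The *behavior* of a nonempty string $w$ consists of four relations on states, which record the computations that enter and then leave the factor $w$:

- $F_w$: enter on the left, leave on the right;
- $B_w$: enter on the right, leave on the left;
- $U_w$: enter and leave on the left;
- $V_w$: enter and leave on the right.

Behaviors form a finite semigroup. Composing relations from left to right, we have
$$F_{vw}=F_v(U_wV_v)^*F_w,\qquad U_v\subseteq U_{vw},\qquad V_w\subseteq V_{vw}.\tag{6}$$
Acceptance is preserved if a factor is replaced by one whose four relations contain the original ones.

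The *Boolean rank* $\rho(R)$ of a relation is the least $r$ such that $R$ is a product of two relations through an intermediate set of size $r$. For a relation on states, $0\le\rho(R)\le s$.

List the subsets of $[k]$ by nondecreasing size as $X_0=\emptyset,X_1,\dots,X_{2^k-1}$. Choose $\omega\geq1$ so that every $\omega$-th power has idempotent behavior. Put
$$e_0=t_{X_0}^{\,\omega},\qquad e_j=(e_{j-1}t_{X_j}e_{j-1})^\omega.$$
Fix $j\ge1$, and write $e=e_{j-1}$ and $f=e_j$. The strings $ef$, $fe$ and $ff$ have the same behavior as $f$. By (6), $U_e\subseteq U_f$ and $V_e\subseteq V_f$. By (5), $u_{X_j}e\in L$ and $u_{X_j}f\notin L$. Consequently,
$$F_e\not\subseteq F_f\qquad\text{or}\qquad B_e\not\subseteq B_f.\tag{7}$$

We claim that $\rho(F_f)\le\rho(F_e)$, with equality only if $F_e\subseteq F_f$. Put $Z=F_f(U_eV_f)^*$. Then $ZF_e=F_{fe}=F_f$ and $ZF_f\subseteq F_{ff}=F_f$. Hence $Z^iF_e\subseteq F_f$ for all $i\ge1$. Since $F_f=F_{ef}$, formula (6) shows that $Z=F_eM$ for some relation $M$.

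Write $F_e=AA'$ through a set of size $r=\rho(F_e)$, and put $G=A'MA$. This is an $r\times r$ Boolean matrix, and
$$F_f=AGA',\qquad AG^iA'=Z^iF_e\subseteq F_f\quad(i\ge1).$$
In particular, $\rho(F_f)\le\rho(G)\le r$. If $G$ contains no permutation matrix, then by König's theorem fewer than $r$ rows and columns cover its nonzero entries, so $\rho(G)<r$. Otherwise, some positive power of $G$ contains the identity, and $F_e=AA'\subseteq F_f$. This proves the claim.

By symmetry, the claim also holds for $B$. By (7), the sum $\rho(F_{e_j})+\rho(B_{e_j})$ strictly decreases with $j$. Thus $2s\ge2^k-1$, and $s\ge2^{k-1}$. ∎

**Theorem 14.** Let $n\ge7$. If $K$ is marked by a DFA with at most $n$ states and $P$ is a mask, then $\operatorname{infO}(K,P)$ has a 2NFA with at most $2^n-1$ states and an AFA with $O(W_n)$ states. In the worst case:

1. over arbitrary alphabets and masks, a 2NFA needs at least $2^{n-1}$ states and an AFA needs at least $W_n$ states;
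2. over $\{a,b,c\}$ with the projection $P_0$, a 2NFA needs at least $2^{n-5}$ states and an AFA needs at least $W_{n-4}$ states.

*Proof.* For 2NFAs, the observer gives the upper bound and Lemma 13 gives the lower bounds.

For AFAs, we use the classical correspondence with deterministic automata reading backwards [2]. Let $\sigma(v)$ be the set of states from which an AFA accepts $v$. Acceptance of $uv$ depends only on $u$ and $\sigma(v)$. For a family $\mathcal F$ of $\lfloor k/2\rfloor$-subsets of $[k]$, let $v_{\mathcal F}=\prod_{Y\in\mathcal F}t_Y$. By (5), a $\lfloor k/2\rfloor$-subset $X$ satisfies $u_Xv_{\mathcal F}\in L$ if and only if $X\notin\mathcal F$. The $2^{W_k}$ sets $\sigma(v_{\mathcal F})$ are therefore distinct, and the AFA has at least $W_k$ states.

For the upper bound, put $\mathcal U(v)=\{X\subseteq Q\mid X\cdot v\text{ is defined}\}$. This family is upward closed, and $\mathcal U(xv)$ depends only on $x$ and $\mathcal U(v)$. By Hansel's theorem [6], there are at most $3^{W_n}$ upward closed families. Encode each by $\lceil W_n\log3\rceil$ bits, and append a bit recording whether it contains $I$.

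For every bit position $i$ and value $\xi\in\{0,1\}$, take a state that is to accept exactly the strings $v$ for which bit $i$ of the code of $\mathcal U(v)$ equals $\xi$. The corresponding condition on $xv$ is a disjunction of conjunctions of such conditions on $v$, which defines the transitions. The code of $\mathcal U(\varepsilon)$ determines the marked states. The initial state asserts that $I\in\mathcal U(v)$. This AFA has $O(W_n)$ states. ∎

Alternation and two-way motion together do remove the blow-up. A two-way alternating automaton scans the input and branches universally at every event $x$. The new branch guesses a state $q$ that enables $x$ and moves left. At each earlier event $y$, it replaces $q$ by some $q'$ with $q\in f_y(\{q'\})$. It succeeds if it reaches the left endmarker with a state of $I$. By Lemma 1 and (1), this automaton accepts $\operatorname{infO}(K,P)$, and it has $O(n)$ states.

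The bounds also apply to the operation studied in Section V of [9].

**Corollary 15.** Fix an alphabet with at least three events, and let $H$ range over the languages of $n$-state NFAs. In the worst case, $\overline{\sup}(H)$ has star height $\Theta(W_n\log n)$ and expression size $n^{\Theta(W_n)}$. It needs $\Theta(2^n)$ states in a 2NFA and $\Theta(W_n)$ states in an AFA.

*Proof.* We may assume that $\varepsilon\in H$ and that the NFA has no $\varepsilon$-transitions. Let $I$ be its set of initial states, and let $f_x(X)=\delta(X,x)$. Say that $q$ enables $x$ if $\delta(q,x)$ contains a marked state. Then $\overline{\sup}(H)=\{w\mid I\cdot w\text{ is defined}\}$ and (1) holds. The upper-bound proofs used only these properties.

For the lower bounds, the proof of [9, Theorem 7] expresses $\operatorname{infO}(K,P)$ as $\overline{\sup}(H)$, where $H$ has an NFA with at most two more states than the DFA for $K$. ∎

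## VI. Conclusion

The exponential size of the infimal prefix-closed and observable superlanguage persists, up to a constant factor, for two-way nondeterministic automata. One-way alternation reduces it to $\Theta(2^n/\sqrt n)$. Regular expressions over a fixed alphabet with at least three events have worst-case size $2^{\Theta(2^n\log n/\sqrt n)}$. Any algorithm that writes out one of these representations needs at least the corresponding time in the worst case.

We have determined the leading constant only for star height over arbitrary alphabets. The constant in Theorem 11 is very small, and a factor of two separates our bounds for 2NFAs over arbitrary alphabets. For the supervisory-control setting in which these languages are used, see [1].
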